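# Learning the Effect of Persuasion without Knowing the Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jun and Lee (2026) identify forward and backward persuasion rates in staggered difference-in-differences designs when trends are parallel under a known link. We let the link be an unknown member of an infinite-dimensional class containing the identity, log, logit, probit, and complementary log-log links. Using only a finite table of response probabilities, we obtain the sharp identified sets. We find exactly how large an untreated block of the table must be to guarantee point identification. For the identity and logit links, three pre-treatment periods of one cohort identify the link, and with it every persuasion rate. For all links in the class, the identified intervals shrink geometrically as the block grows, and we determine their exact worst-case order. Confidence sets valid over the whole class contract at the parametric rate once the block reaches the identification threshold.

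## 1. Introduction

How many minds does a message change? The answer depends on what its audience would have done without it. In a difference-in-differences (DID) design, that counterfactual is borrowed from a comparison group. With a binary response, the researcher must decide whether to borrow a change in probabilities, a change in log odds, or a change on some other scale.

Jun and Lee (2026) bring two measures of persuasion into staggered DID designs. The forward rate, which goes back to DellaVigna and Kaplan (2007), is the fraction moved among those who would not otherwise have responded. The backward rate, Pearl's (1999) probability of necessity, is the fraction moved among those who did respond. Theorem 1 of Jun and Lee identifies both rates and their event-study aggregates, provided the link defining the scale is known. The choice matters. In one cell of their application, the forward rate is 0.43 under the identity link and 0.56 under the logit link.

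We ask what the same data reveal when the link is unknown. We require only that it be a mixture of shifted logarithms, with an unrestricted mixing distribution. There are four results.

1. The identified set of each rate is an interval that we characterize exactly. With only the comparisons used by Jun and Lee, the cohort-time bounds have a closed form (Theorem 1).
2. Each link has an *index*, and each design has a *depth* $M$, which measures an untreated block of its table. Depth $M$ guarantees point identification if and only if the index is at most $M$ (Theorem 2). The identity, log, and logit links all have index at most two.
3. If untreated probabilities lie in $[\eta,1-\eta]$, the worst-case length of the identified intervals is of exact order $(1-2\eta)^M/M$ (Theorem 3). Post-treatment probabilities need not lie within the pre-treatment range.
4. Projection confidence sets are valid for every link in the class. They have the parametric rate when the index is at most the depth (Theorem 4).

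These results have two costs. Learning the link requires parallel trends in some pre-treatment periods, which Jun and Lee examine as a diagnostic but do not assume. Also, the links in our class are analytic, and extrapolation relies on this restriction.

Section 2 discusses earlier work, and Section 3 sets up the model. Sections 4 and 5 treat identification and inference. Section 6 gives an illustration, and Section 7 concludes. All proofs are in the Appendix.

## 2. Motivating Application and Related Literature

### 2.1. Curriculum Reform

Cantoni et al. (2017) study a school curriculum that Chinese provinces adopted in different years. In the sample of Jun and Lee, the 2007 adopters have one pre-treatment period and the 2009 adopters have three. A link common to all provinces lets the history of the late adopters inform the counterfactual of the early ones.

### 2.2. DID on an Unknown Scale

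Wooldridge (2023) studies DID under a known link. Roth and Sant'Anna (2023) show how restrictive it is for trends to be parallel under all transformations of the outcome.

Athey and Imbens (2006) and Ghanem, Kédagni, and Mourifié (2023) give scale-free bounds for discrete outcomes. The closest work is Hounyo (2026), who gives sharp bounds with several pre-treatment periods under a condition implied by parallel trends on any increasing scale. His condition is weaker than ours. In exchange, one of his bounds is trivial whenever the control probability leaves its historical range, however long the history.

Ryu (2026) identifies signs and minimum proportional effects over Box–Cox transformations of the outcome. To our knowledge, point identification from finitely many cells, within an infinite-dimensional class of links, is new in this literature.

### 2.3. Additivity and Moment Problems

Learning a scale from the additivity of a two-way table is an old idea (Luce and Tukey, 1964; Kruskal, 1965). Uniqueness usually comes from rich variation in the factors (Luce and Tukey, 1964; Horowitz, 2001) or from a parametric family (Aranda-Ordaz, 1981).

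Our index, the zero count in Lemma 2, and the moment-cone argument for Theorem 2(b) come from the theory of Chebyshev systems (Karlin and Studden, 1966). So does the principle that a few moments determine a positive measure with few atoms. Davezies, D'Haultfœuille, and Laage (2021) use moment theory to bound average effects in fixed-effects logit models, where the link is known. Our main additional step is Lemma 1, which turns overlapping DID contrasts into critical points of the ratio of two link derivatives.

## 3. The Setup and Parameters

### 3.1. Forward and Backward Persuasion Rates

Periods are $t=0,\dots,T$. Unit $i$ is first treated at $S_i\in\mathcal S\cup\{\infty\}$, where $\mathcal S\subseteq\{1,\dots,T\}$. Each group $g\in\mathcal S\cup\{\infty\}$ has probability $\pi_g>0$. Potential outcomes $Y_{it}(g)$ are binary, and $Y_{it}=Y_{it}(S_i)$ is observed. Let
$$\mu_{g,t}=\Pr\{Y_{it}=1\mid S_i=g\},\qquad \tau_{g,t}=\Pr\{Y_{it}(\infty)=1\mid S_i=g\}.$$

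**Assumption 1 (No Anticipation and Interior Probabilities).** $Y_{it}(s)=Y_{it}(\infty)$ for $t<s$. All $\mu_{g,t}$ and $\tau_{g,t}$ lie in $(0,1)$.

**Assumption 2 (No Backlash).** For $t\ge s$, $Y_{it}(s)\ge Y_{it}(\infty)$ almost surely given $S_i=s$.

Under these assumptions, the forward and backward rates in a treated cell $t\ge s$ are
$$\begin{aligned}\theta^{(F)}(s,t)&=\Pr\{Y_{it}(s)=1\mid Y_{it}(\infty)=0,S_i=s\}=\frac{\mu_{s,t}-\tau_{s,t}}{1-\tau_{s,t}},\\ \theta^{(B)}(s,t)&=\Pr\{Y_{it}(\infty)=0\mid Y_{it}(s)=1,S_i=s\}=\frac{\mu_{s,t}-\tau_{s,t}}{\mu_{s,t}}.\end{aligned}\tag{1}$$
The event-study rates at horizon $j$ are the same ratios, with $\mu_{s,s+j}$ and $\tau_{s,s+j}$ replaced by their $\pi_s$-weighted averages over cohorts with $s+j\le T$. A *rate* means any of these parameters.

### 3.2. A Class of Links

Let $D(\gamma,p)=\gamma p+(1-\gamma)(1-p)$. For a probability measure $\nu$ on $[0,1]$, define
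$$w_\nu(p)=\int\frac{d\nu(\gamma)}{D(\gamma,p)},\qquad \Lambda_\nu(p)=\int_{1/2}^p w_\nu(x)\,dx,\qquad 0<p<1.$$
Let $\mathcal L$ consist of the links $\Lambda_\nu$, with links identified up to increasing affine transformations. Each $\gamma\ne1/2$ contributes a multiple of the shifted logarithm $\log D(\gamma,p)$, and $\gamma=1/2$ contributes the identity. The link determines $\nu$, because the Taylor coefficients of $w_\nu$ at $1/2$ give the moments of $\nu$.

The *index* $\iota(\nu)$ counts the support points of $\nu$, with those in $(0,1)$ counted twice.

| Link | $\nu$ | Index |
|---|---|---|
| $\log p$ | $\delta_1$ | 1 |
| $-\log(1-p)$ | $\delta_0$ | 1 |
| identity | $\delta_{1/2}$ | 2 |
| logit | $(\delta_0+\delta_1)/2$ | 2 |

A link whose derivative is not rational has infinite index.

**Proposition 1 (Standard Links).** *$\mathcal L$ contains the probit, log-log, and complementary log-log links. It also contains every link with derivative $p^{-k_1}(1-p)^{-k_2}$ for $k_1,k_2\in[0,1]$, including the arcsine link and the Box–Cox links between log and identity.*

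For each cohort, the researcher chooses a period $r_s\le s-1$ from which parallel trends is maintained. Set $r_\infty=0$.

**Assumption 3 (Unknown-Link Parallel Trends).** For some unknown $\nu$ and numbers $\alpha_g,\lambda_t$ with $\alpha_\infty=0$,
$$\Lambda_\nu(\tau_{g,t})=\alpha_g+\lambda_t\qquad\text{for all }g\text{ and all }t\ge r_g .$$

The choice $r_s=s-1$ gives exactly the comparisons used by Jun and Lee.

## 4. Identification Through Cell Probabilities

### 4.1. Sharp Identified Sets

Call the cell $(g,t)$ *clean* if $r_g\le t<g$. Say that $\nu$ *fits* if, for each cohort $s$, the gap $\Lambda_\nu(\mu_{s,t})-\Lambda_\nu(\mu_{\infty,t})$ is constant over its clean cells.

For a treated cell $(s,t)$, abbreviate $a=\mu_{s,s-1}$, $b=\mu_{\infty,s-1}$, and $c=\mu_{\infty,t}$, and let
$$\psi_{s,t}(\nu)=\Lambda_\nu^{-1}\{\Lambda_\nu(a)+\Lambda_\nu(c)-\Lambda_\nu(b)\}.$$
Call $\nu$ *admissible* if it fits and every $\psi_{s,t}(\nu)$ exists and lies in $(0,\mu_{s,t}]$.

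**Theorem 1 (Sharp Identified Sets).** *Let Assumptions 1–3 hold.*

*(a) The identified set of $(\tau_{s,t})_{t\ge s}$ is $\{\psi(\nu):\nu\text{ admissible}\}$. The identified set of each rate is its image under the corresponding ratio, and is an interval.*

*(b) Each $\tau_{s,t}$ lies between*
$$\frac{ac}{b}\qquad\text{and}\qquad 1-\frac{(1-a)(1-c)}{1-b}.\tag{2}$$
*These bounds are sharp if $r_s=s-1$ for all $s$ and both numbers lie in $(0,\mu_{s,t}]$ in every treated cell.*

The distance between the two bounds is $|a-b||c-b|/\{b(1-b)\}$. Their validity uses only that $\Lambda^{-1}$ and $1-\Lambda^{-1}$ are log-concave, the property studied by Dümbgen, Kolesnyk, and Wilke (2017).

### 4.2. Point Identification

A *block of depth* $M\ge1$ is a subtable of $(\mu_{g,t})$ consisting of clean cells, with $n_1$ groups and $n_2$ periods, such that
$$n_1+n_2=M+3,\qquad |n_1-n_2|\le1,$$
and no two rows and no two columns are equal. A design has depth $M$ if it contains such a block. A link *makes the block additive* if the transformed entries are sums of a row effect and a column effect.

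A $2\times2$ block has depth one, and a $2\times3$ block has depth two. If a cohort adopts at every date, all $r_s=0$, and neither the $\alpha_g$ nor the $\lambda_t$ have ties, then the design has depth $T-1$.

**Theorem 2 (Point Identification without a Known Link).**

*(a) Let Assumptions 1–3 hold. Suppose some $\Lambda_{\nu_0}$ with $\iota(\nu_0)\le M$ makes a block of depth $M$ additive. Then $\nu_0$ is the only measure that fits. Hence $\tau_{s,t}=\psi_{s,t}(\nu_0)$ in every treated cell, and every rate is point identified.*

*(b) Conversely, let $\iota(\nu_0)>M\ge1$. Some population of depth $M$ satisfies Assumptions 1–3 with link $\Lambda_{\nu_0}$ and has forward and backward rates, both cohort-time and event-study, that are not point identified.*

In part (a), the competing links may have any index, finite or infinite. The hypothesis on $\nu_0$ involves only observed probabilities. The table in Section 3.2 gives the following special case.

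**Corollary 1 (Three Pre-Treatment Periods).** *Let Assumptions 1–3 hold. Suppose one cohort has three clean periods with distinct control probabilities. If its gap from the never-treated group in those periods is a nonzero constant in levels, then the link is the identity. If the gap is a nonzero constant in log odds, then the link is the logit. For the log link, two such periods suffice.*

For each of the three links that Jun and Lee discuss, their formulas therefore hold without prior knowledge of the link. They hold for all cohorts, including those observed only once before treatment.

### 4.3. The Cost of Not Knowing the Link

For links of infinite index, such as the probit, no finite depth guarantees point identification. The next result measures the remaining ambiguity.

Fix $0<\eta<1/2$. Let $\mathcal P_\eta$ be the set of populations, with any number of periods and cohorts, that satisfy Assumptions 1–3 and have all $\tau_{g,t}\in[\eta,1-\eta]$. Let $W_M(\eta)$ be the supremum of the length of the identified interval, over all rates and all populations in $\mathcal P_\eta$ of depth $M$.

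**Theorem 3 (Length of the Identified Intervals).** *There are constants $0<C_1\le C_2<\infty$ and $\rho_1<1$, depending only on $\eta$, with the following properties.*

*(a) For every $M\ge1$,*
$$C_1\frac{(1-2\eta)^M}{M}\;\le\;W_M(\eta)\;\le\;C_2\frac{(1-2\eta)^M}{M}.$$

*(b) In any population in $\mathcal P_\eta$, suppose cohort $s$ has $n$ clean periods with distinct control probabilities. Then its cohort-time rates have identified intervals of length at most $C_2\rho_1^n$.*

Part (a) places no condition on the spacing or location of the block within $[\eta,1-\eta]$. Part (b) covers two-group designs, whose depth never exceeds two. We do not claim that $\rho_1$ is optimal.

**Remark 1 (Some Restriction Is Needed).** Consider the populations that give the lower bound in (a). All their clean probabilities are at most $1/2$. An arbitrary increasing link can be changed freely above $1/2$, which leaves every value in $(1/2,1-\eta/2]$ possible for $\tau_{1,T}$, at every depth.

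**Remark 2 (Other Links).** Let $\Lambda_*$ be any continuous, strictly increasing link, and put $\Gamma=e^{\Lambda_*}/(1+e^{\Lambda_*})$, so that $\Lambda_*=\operatorname{logit}\circ\,\Gamma$. Lemma 3, applied to the table $\Gamma(\mu_{g,t})$, shows that depth two identifies $\Lambda_*$ within $\{\Lambda\circ\Gamma:\Lambda\in\mathcal L\}$.

**Remark 3 (Backlash).** Theorem 2(a) identifies $\tau_{s,t}$ without Assumption 2. The positive parts of the ratios in (1) are then the sharp lower bounds described by Jun and Lee.

## 5. Inference via Projection

An estimated table need not be fitted exactly by any link, so we work with a confidence region. Take simultaneous confidence intervals, contained in $(0,1)$, for all $\mu_{g,t}$ and $\pi_s$. For a given rate, let $\widehat\Theta$ be the union of the sets in Theorem 1(a) over this rectangle. An empty $\widehat\Theta$ rejects the model. Let $\varepsilon$ be the largest distance between a true coordinate and a point of its interval.

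**Theorem 4 (Coverage and Length).** *Let Assumptions 1–3 hold. Whenever the rectangle contains the true values, $\widehat\Theta$ contains the identified set, simultaneously for all rates. Under the conditions of Theorem 2(a), every point of $\widehat\Theta$ is within $C\varepsilon$ of the true rate, where $C$ depends only on the population.*

With $N$ independent units or clusters and the usual intervals, $\varepsilon=O_p(N^{-1/2})$. Under Theorem 2(a), the confidence set thus contracts as fast as the known-link intervals of Jun and Lee. The researcher does not need to know whether that theorem applies.

## 6. Empirical Example: Curriculum Persuasion

We evaluate (2) for the 2007 adopters and the outcome "Trust: central government." The inputs are recovered from Tables 2–4 of Jun and Lee, which imply $a\approx0.7475$ and $b\approx0.9165$.

| Entry year | $c$ | $\mu_{s,t}$ | $\tau_{s,t}$ | Forward rate | Backward rate |
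|---|---|---|---|---|---|
| 2007 | 0.8095 | 0.794 | [0.42, 0.66] | [0.39, 0.64] | [0.17, 0.47] |
| 2008 | 0.6975 | 0.82 | [0.09, 0.57] | [0.58, 0.80] | [0.31, 0.90] |
| 2009 | 0.7885 | 0.83 | [0.36, 0.64] | [0.52, 0.73] | [0.23, 0.57] |

These figures use rounded estimates and ignore sampling error. The identity-link forward rates, about 0.43, 0.62, and 0.55, lie near the lower ends. At these estimates, no link in $\mathcal L$ would reduce them by much.

The 2009 adopters and the comparison provinces form a $2\times3$ untreated table, the shape required by Corollary 1. We have not analyzed those cells.

## 7. Conclusion

Within a class containing the usual links, the untreated cells of a staggered design can replace knowledge of the link. They determine it once the depth reaches its index. In all cases, the remaining ambiguity in the persuasion rates is at most of order $(1-2\eta)^M/M$, and this order cannot be improved. The optimal length of confidence sets for links of infinite index, when depth and sample size grow together, remains open.

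## Appendix. Proofs of the Results in the Main Text

### A.1. Preliminaries

Write $k_\gamma(p)=1/D(\gamma,p)$, and write $w_0,\Lambda_0$ for $w_{\nu_0},\Lambda_{\nu_0}$. For every $\nu$,
$$w_\nu(1/2)=2,\qquad w_\nu\ge1\text{ on }(0,1),\qquad w_\nu\le1/\eta\text{ on }[\eta,1-\eta].\tag{3}$$

For $P\in C^2$ and $z_-<z<z_+$, integration by parts gives
$$P(z_+)-P(z)-P(z_-+z_+-z)+P(z_-)=\int KP'',\tag{4}$$
where $K(x)=\max[0,\min\{x-z_-,\,z_+-x,\,z-z_-,\,z_+-z\}]$. The trapezoid $K$ is positive on $(z_-,z_+)$, nondecreasing up to $z$, and nondecreasing nowhere after its plateau, which contains $z$. In particular, it is nonincreasing on $[z,z_+]$.

Hence the DID contrast of $P$ over an additive $2\times2$ table is $\pm\int KP''$. The sign is that of the product of the row and column gaps, and the contrast is zero if either gap is zero.

In log odds $y=\log\{p/(1-p)\}$,
$$v_\nu(y):=\sqrt{p(1-p)}\,w_\nu(p)=\int\frac{d\nu(\gamma)}{\gamma e^{y/2}+(1-\gamma)e^{-y/2}}.\tag{5}$$
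This function is holomorphic with positive real part on the strip $\Sigma=\{|\operatorname{Im}y|<\pi\}$, since $e^{\pm y/2}$ have positive real part there.

Conversely, suppose $v=\sqrt{p(1-p)}\,\Lambda'(p)$ has such an extension. The map $\zeta=\tanh(y/4)$ sends $\Sigma$ onto the unit disc. By Herglotz's theorem, $\operatorname{Re}v$ is the Poisson integral of a positive measure. For real $\zeta$, the Poisson kernel $(1-\zeta^2)/(1-2\zeta\cos\vartheta+\zeta^2)$ equals the integrand in (5) with $\cos\vartheta=1-2\gamma$. Hence $\Lambda\in\mathcal L$. We call this the *strip criterion*.

**Lemma 1 (Critical Points from a Block).** *Let $\Lambda_0$ make a block of depth $M$ additive. Let $w\in C^1(0,1)$ have an antiderivative $G$ that also makes it additive. Then $(w/w_0)'$ has at least $M$ distinct zeros between the smallest and largest entries of the block.*

*Proof.* Put $P=G\circ\Lambda_0^{-1}$ and $f=P''$. Since $P'=(w/w_0)\circ\Lambda_0^{-1}$, it suffices to count zeros of $f$.

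Sort the rows and columns in increasing order. Walk from the smallest corner to the largest, alternating row and column steps and starting along the longer side. The values of $\Lambda_0$ along the walk are $z_0<\dots<z_{M+1}$. Any three consecutive cells are corners of a rectangle in the block. By (4), $\int K_if=0$ for $1\le i\le M$, where $K_i$ is the trapezoid for $(z_{i-1},z_i,z_{i+1})$. Set
$$A_i=\int_{z_{i-1}}^{z_i}K_if=-\int_{z_i}^{z_{i+1}}K_if .$$

Let $N_i$ be the number of zeros of $f$ in $(z_0,z_i]$. We claim that, for $1\le i\le M$,
$$N_i\ge i,\qquad\text{or}\qquad N_i=i-1\ \text{ and }\ A_if(z_i)>0 .$$
If $f$ has no zero in $(z_{i-1},z_i]$, then $A_if(z_i)>0$. This proves the claim for $i=1$, and it gives the induction step from the first alternative.

Now assume the second alternative at some $i<M$, with $f(z_i)>0$ without loss of generality. Then $\int_{z_i}^{z_{i+1}}K_if<0$, so $f$ has a zero $\xi\in(z_i,z_{i+1})$. A second zero in $(z_i,z_{i+1}]$ gives $N_{i+1}\ge i+1$. Otherwise $f>0$ on $[z_i,\xi)$ and $f<0$ on $(\xi,z_{i+1}]$. The ratio $K_{i+1}/K_i$ is positive and nondecreasing on $(z_i,z_{i+1})$, so
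$$A_{i+1}\le\frac{K_{i+1}(\xi)}{K_i(\xi)}\int_{z_i}^{z_{i+1}}K_if<0 .$$
This is the second alternative at $i+1$, and the claim follows.

At $i=M$, either $N_M\ge M$, or the second alternative supplies an $M$th zero in $(z_M,z_{M+1})$. ∎

**Lemma 2 (Descartes' Rule).** *Let $\sigma\ne0$ be a finite signed measure with compact support in $(0,1)$. Suppose $\prod_{i=1}^m(p-x_i)\,\sigma(dp)$ has one sign, where $x_1,\dots,x_m\in(0,1)$ are not atoms of $\sigma$. Then, for each integer $k\ge1$, the function $F(\gamma)=\int D(\gamma,p)^{-k}d\sigma(p)$ has at most $m$ zeros in $[0,1]$, counted with multiplicity.*

*Proof.* The case $m=0$ is clear. For $m\ge1$,
$$\frac{d}{d\gamma}\{D(\gamma,x_1)^kF(\gamma)\}=kD(\gamma,x_1)^{k-1}\int\frac{(x_1-p)\,d\sigma(p)}{D(\gamma,p)^{k+1}} .$$
By induction, the right side has at most $m-1$ zeros. Apply Rolle's theorem. ∎

In particular, a nontrivial combination of $n$ functions $D(\cdot,p_l)^{-2}$, with distinct $p_l\in(0,1)$, has at most $n-1$ zeros. Since $D$ is symmetric, the same holds with its arguments exchanged.

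Given a block, let $\Delta(w)$ be the largest absolute $2\times2$ contrast of an antiderivative of $w$ over that block.

**Lemma 3 (Stability).** *Let $\Lambda_0$ make a block of depth $M\ge\iota(\nu_0)$ additive. For each compact $I\subset(0,1)$ there is $C<\infty$ such that $\sup_I|w_\nu-w_0|\le C\Delta(w_\nu)$ for every probability measure $\nu$.*

*Proof.* Let $\gamma_1<\dots<\gamma_n$ be the atoms of $\nu_0$. Put $m_i=2$ for atoms in $(0,1)$ and $m_i=1$ otherwise, so that $\iota:=\iota(\nu_0)=\sum m_i$. Let $\omega(\gamma)=\pm\prod(\gamma-\gamma_i)^{m_i}$, with the sign that makes $\omega\ge0$ on $[0,1]$.

*Step 1: two decompositions.* Put $u=(1-p)/(1-2p)$. Identities in $u$ extend to $p=1/2$ by continuity. We have
$$D(\gamma,p)=(1-2p)(u-\gamma),\qquad \frac{d}{dp}\frac1{u-\gamma}=-k_\gamma^2 .$$
The function $\sum_i\nu_0(\{\gamma_i\})/(u-\gamma_i)$ has one root $\beta_i$ in each interval $(\gamma_i,\gamma_{i+1})$. Its reciprocal is therefore
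$$R(u)=\frac{\prod_{i\le n}(u-\gamma_i)}{\prod_{i<n}(u-\beta_i)},$$
and $k_\gamma/w_0=R(u)/(u-\gamma)$. For $\gamma\notin\{\beta_i\}$, partial fractions in $u$ give numbers $B_i(\gamma)$ with
$$(k_\gamma/w_0)'=-R(\gamma)k_\gamma^2-\sum_{i<n}B_i(\gamma)k_{\beta_i}^2 .\tag{6}$$

Let $\mathcal H$ be the span of the functions $\partial_\gamma^jk_\gamma|_{\gamma=\gamma_i}$ for $0\le j<m_i$. Hermite interpolation in $\gamma$ at the roots of $\omega$ gives
$$k_\gamma=q_\gamma+\omega(\gamma)\ell_\gamma,\qquad q_\gamma\in\mathcal H,\qquad \ell_\gamma=\frac{k_\gamma}{\omega(u)}=\pm(1-2p)^\iota k_\gamma\prod_ik_{\gamma_i}^{m_i}.\tag{7}$$
The function $\ell_\gamma(p)$ is smooth on $[0,1]\times(0,1)$.

*Step 2: uniqueness.* Let $w=q+\int\ell_\gamma\,d\sigma(\gamma)$, where $q\in\mathcal H$ and $\sigma\ge0$ is a finite measure on $[0,1]$. We show that $\Delta(w)=0$ forces $\sigma=0$ and $w\in\mathbb Rw_0$.

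By Lemma 1, $(w/w_0)'$ has distinct zeros $\xi_1,\dots,\xi_\iota$. Let $Z\subset(0,1)$ consist of the $\beta_i$ and the interior atoms, so that $|Z|=\iota-1$. Choose $d\ne0$ such that
$$\phi(\gamma)=\sum_{l=1}^\iota d_lD(\gamma,\xi_l)^{-2}$$
vanishes on $Z$. By Lemma 2, these zeros are simple and $\phi$ has no others in $[0,1]$.

Define $\mathcal F(f)=\sum_ld_l(f/w_0)'(\xi_l)$. By (6) and continuity in $\gamma$,
$$\mathcal F(k_\gamma)=-R(\gamma)\phi(\gamma)=\omega(\gamma)\chi(\gamma),$$
where $\chi$ is smooth and has no zero in $[0,1]$. Hence $\mathcal F$ vanishes on $\mathcal H$, and (7) gives $\mathcal F(\ell_\gamma)=\chi(\gamma)$. Therefore $0=\mathcal F(w)=\int\chi\,d\sigma$, so $\sigma=0$.

Now $w/w_0$ is a combination of the functions $R(u)/(u-\gamma_i)^j$ with $1\le j\le m_i$. It is bounded at $u=\infty$, and its poles are simple and lie in $Z$. Thus $(w/w_0)'$ is a combination of the $\iota-1$ functions $k_z^2$, $z\in Z$. It has $\iota$ zeros, so it vanishes identically by Lemma 2.

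*Step 3: compactness.* Fix a norm on $\mathcal H$. The set of pairs $(q,\sigma)$ with $\sigma\ge0$ and $\|q\|+\sigma([0,1])=1$ is compact under weak convergence of measures. On this set, $\Delta(w)+|w(1/2)|$ is continuous, and it is positive by Step 2. By homogeneity,
$$\|q\|+\sigma([0,1])\le C\{\Delta(w)+|w(1/2)|\}.$$
By (7), $w=w_\nu-w_0$ has the required form, with $d\sigma=\omega\,d\nu$. It satisfies $w(1/2)=0$ and $\Delta(w)=\Delta(w_\nu)$. Finally, $\sup_I|w|$ is at most a constant times $\|q\|+\sigma([0,1])$. ∎

### A.2. Proof of Proposition 1

The function $p^{-k_1}(1-p)^{-k_2}$ is a weighted geometric mean of the derivatives of the four links in Section 3.2. Such means preserve $|\arg v|<\pi/2$, so the strip criterion applies.

Call a function on $(0,1)$ *Pick* if it extends holomorphically to $\Omega=\mathbb C\setminus\{(-\infty,0]\cup[1,\infty)\}$ and maps the upper half-plane into its closure. In terms of the odds $o=p/(1-p)$, a positive Pick function is a positive mixture of $1$, $o$, and $o/(o+x)$ for $x>0$ (Schilling, Song, and Vondraček, 2012, Theorem 6.2). These are positive multiples of the functions $pk_\gamma(p)=o/(\gamma o+1-\gamma)$. Hence $\Lambda\in\mathcal L$ whenever $p\Lambda'(p)$ is positive and Pick.

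For the log-log link, $p\Lambda'(p)=-1/\log p$ is Pick. The complementary log-log link follows by the reflection $p\mapsto1-p$, $\gamma\mapsto1-\gamma$.

For the probit, let $\Phi$ and $\varphi$ be the normal distribution function and density. The entire function $\Phi$ has no critical points. We check that its only finite asymptotic values are 0 and 1. We have $1-\Phi(z)\sim\varphi(z)/z$ uniformly as $z\to\infty$ in $\operatorname{Re}z\ge0$, so $|\Phi|\to\infty$ on the imaginary axis. A path to infinity on which $\Phi$ converges therefore eventually stays in one half-plane, by symmetry the right one. Along it, a continuous logarithm of $1-\Phi$ equals $-z^2/2+O(\log|z|)$ and diverges. The limit of $1-\Phi$ must then be zero.

The inverse of an entire function continues along any path that avoids its critical and asymptotic values. By the monodromy theorem, $Q=\Phi^{-1}$ extends to $\Omega$. It is nonreal at nonreal points and increasing on $(0,1)$, so it is Pick.

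By Loewner's theorem, the Pick functions are exactly the operator monotone functions on $(0,1)$ (Bhatia, 1997, Theorem V.4.7). They are therefore closed under convergent positive mixtures. Thus
$$\int_0^1Q(px)\,dx=-\frac{\varphi(Q(p))}{p}$$
is Pick, and so is its negative reciprocal $pQ'(p)$. ∎

### A.3. Proof of Theorem 1

(a) The true $\nu$ is admissible and gives $\tau=\psi(\nu)$. Conversely, take an admissible $\nu$ and keep the observed variables fixed. For $t\ge S_i=s$, let $Y_{it}(\infty)$ be $Y_{it}$ times an independent Bernoulli variable with mean $\psi_{s,t}(\nu)/\mu_{s,t}$. For $t<S_i$, let $Y_{it}(\infty)=Y_{it}$. For $s'\ne S_i$, let $Y_{it}(s')=Y_{it}(\infty)$. Assumptions 1–3 then hold with $\tau=\psi(\nu)$.

Next, $\psi_{s,t}(\nu)$ is the root of
$$x\mapsto\Lambda_\nu(x)-\Lambda_\nu(a)-\Lambda_\nu(c)+\Lambda_\nu(b),$$
which is strictly increasing in $x$ and linear in $\nu$. Along the segment joining two admissible measures, the root moves continuously and stays between its end values. Fit is also preserved along the segment. The admissible set is therefore convex, and each rate ranges over an interval.

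(b) The function $pw_\nu(p)$ is nondecreasing, and $(1-p)w_\nu(p)$ is nonincreasing. Hence $\log\Lambda_\nu^{-1}$ and $\log(1-\Lambda_\nu^{-1})$ are concave. If $(a-b)(c-b)\ge0$, then (4) gives
$$\tau_{s,t}\,b\le ac,\qquad (1-\tau_{s,t})(1-b)\le(1-a)(1-c).$$
Otherwise both inequalities are reversed. Under the stated conditions, $\delta_1$ and $\delta_0$ are admissible and attain the two bounds. ∎

### A.4. Proof of Theorem 2

(a) Every $\nu$ that fits, including the true one, has $\Delta(w_\nu)=0$. Lemma 3 gives $\nu=\nu_0$.

(b) *A lattice design.* Put $T=M+1$ and $n=\lceil(M+3)/2\rceil$. Take $\mathcal S=\{1\}\cup\{n,\dots,T\}$ and all $r_s=0$. Given $z_0$ and $h,A>0$, set
$$\alpha_\infty=0,\qquad\alpha_1=A,\qquad\alpha_s=(T+1-s)h\quad(n\le s\le T),$$
$$\lambda_t=z_0+th\quad(t<n),\qquad\lambda_t=z_0\quad(n\le t<T),\qquad\lambda_T=z_0+A.$$
Let $\tau_{g,t}=\Lambda_0^{-1}(\alpha_g+\lambda_t)$. Give every treated cell the same observed probability $\bar\mu\in(\max\tau,1)$. The construction in Section A.3 realizes these probabilities.

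The groups $n,\dots,T,\infty$ and periods $0,\dots,n-1$ form a block of depth $M$. Cell $(1,0)$ is the only clean cell in its row, and $(\infty,T)$ is the only one in its column. Every other clean probability is one of
$$p_k=\Lambda_0^{-1}(z_0+kh),\qquad 0\le k\le M+1 .$$
Hence $\nu$ fits whenever $\Lambda_\nu(p_k)$ is affine in $k$. Only cohort 1 reaches horizon $T-1$, so the event-study rates at that horizon are the rates of cell $(1,T)$.

*A second link.* Take $z_0=0$ and $h$ small. Define $U(\gamma)\in\mathbb R^{M+1}$ by $U_k(\gamma)=\int_{p_{k-1}}^{p_k}k_\gamma(p)\,dp$. We claim that $\int U\,d\nu_0$ is interior to the convex cone $\{\int U\,d\sigma:\sigma\ge0\}$.

Otherwise, a supporting hyperplane gives $d\ne0$ with $d^\top U\ge0$ on $[0,1]$ and $\int d^\top U\,d\nu_0=0$. Then $d^\top U$ vanishes on the support of $\nu_0$, doubly at interior points, so it has at least $\iota(\nu_0)>M$ zeros. This contradicts Lemma 2, applied to a step density with $M+1$ pieces.

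Choose $\gamma^*$ that is not an atom of $\nu_0$. For small $\epsilon>0$, the vector $\int U\,d\nu_0-\epsilon U(\gamma^*)$ lies in the cone. Thus some positive measure with an atom at $\gamma^*$ has the same integral of $U$ as $\nu_0$. Its normalization $\nu_1\ne\nu_0$ fits, whatever the value of $A$.

*A different counterfactual.* The function $P=\Lambda_{\nu_1}\circ\Lambda_0^{-1}$ is analytic and not affine. For $k\ge2$, the $k$th derivative of $A\mapsto P(2A)-2P(A)+P(0)$ at zero is $(2^k-2)P^{(k)}(0)$. This function is therefore nonzero at arbitrarily small $A>0$. Fix such an $A$.

For small $\epsilon>0$, the measure $(1-\epsilon)\nu_0+\epsilon\nu_1$ is admissible and gives $\psi_{1,T}\ne\tau_{1,T}$. Both ratios in (1) are strictly decreasing in $\tau_{1,T}$, so neither rate is point identified. ∎

### A.5. Proof of Theorem 3

Constants depend only on $\eta$. Put $L=\log\{(1-\eta)/\eta\}$ and $\rho=\tanh(L/2)=1-2\eta$.

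Let $\nu_0$ be the true measure, let $\nu$ be admissible, and put $P=\Lambda_\nu\circ\Lambda_0^{-1}$. In a treated cell, write $\mu$, $\tau$, and $\psi=\psi_{s,t}(\nu)$. By (3),
$$|\tau-\psi|\le|\Lambda_\nu(\tau)-\Lambda_\nu(a)-\Lambda_\nu(c)+\Lambda_\nu(b)|.\tag{8}$$
Replacing $\tau$ by $\psi$ changes the forward and backward rates by
$$\frac{(1-\mu)|\tau-\psi|}{(1-\psi)(1-\tau)}\qquad\text{and}\qquad\frac{|\tau-\psi|}{\mu}.\tag{9}$$
Both are at most $|\tau-\psi|/\eta$, because $\psi,\tau\le\mu$. The same holds for event-study averages. For the upper bounds, it therefore suffices to bound (8).

**Upper bound in (a).** Let $H=\log v_\nu-\log v_{\nu_0}$ on $\Sigma$. By Lemma 1, $H'$ has distinct zeros $y_1,\dots,y_M\in[-L,L]$. Fix $y\in[-L,L]$ and set
$$J(\zeta)=\frac{d}{d\zeta}H(y+4\operatorname{artanh}\zeta),\qquad|\zeta|<1 .$$
By the Schwarz–Pick lemma, a holomorphic function $V$ on the disc with positive real part satisfies $|V'/V|\le2/(1-|\zeta|^2)$. Hence $|J(\zeta)|\le4/(1-|\zeta|^2)$.

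The function $J$ vanishes at $\zeta_l=\tanh\{(y_l-y)/4\}$. Jensen's inequality on the circle of radius $r<1$ gives
$$4|H'(y)|=|J(0)|\le\frac4{1-r^2}\prod_{l=1}^M\frac{|\zeta_l|}{r},$$
since zeros outside the circle contribute factors of at least one. Take $r^2=M/(M+2)$, so that $r^{-M}\le e$. Then
$$|H'(y)|\le\frac e2(M+2)\tanh^M\!\Big(\frac{L+|y|}4\Big)\le\frac e2(M+2)\rho^Me^{-\kappa M(L-|y|)},$$
where $\kappa=1/(2\sinh L)$. The last step uses concavity of $\log\tanh$.

By (4), the right side of (8) is at most $\int K|P''|$. Here $K$ is supported in $\Lambda_0([\eta,1-\eta])$ and is bounded by the distance to the nearer end of that interval. By (3), the change of variables from $y$ to $\Lambda_0(p)$ is uniformly bi-Lipschitz there, and $P'=e^H\le1/\eta$. Hence $|P''|\le C|H'|$ and $K\le C(L-|y|)$, so
$$|\tau-\psi|\le CM\rho^M\int_0^\infty xe^{-\kappa Mx}\,dx=\frac{C'\rho^M}{M}.$$

**Lower bound in (a).** Use the lattice design with the arcsine link $\Lambda_0(p)=\arcsin(2p-1)$, for which $v_{\nu_0}=1$. Take $z_0=\Lambda_0(\eta)$, $A=-z_0$, and $\bar\mu=1-\eta/2$. Choose $h$ so that the log odds $y_k$ of every $p_k$ lie in $[-L,-L+L/(2M)]$. This population belongs to $\mathcal P_\eta$.

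Define
$$B(y)=\prod_{k=0}^{M+1}\tanh\frac{y-y_k}4,\qquad\Lambda_1(p)=\Lambda_0(p)+\epsilon B(y),\qquad\epsilon=\frac{e^{-L/2}}{M+3}.$$
Then $\sqrt{p(1-p)}\,\Lambda_1'(p)=1+2\epsilon\cosh(y/2)B'(y)$. On $\Sigma$, each factor of $B$ has modulus below one, and
$$\Big|\cosh\frac{y-y_k}4\Big|^2\ge\frac12\cosh\frac{\operatorname{Re}y-y_k}2\ge\frac{e^{-L/2}}2\Big|\cosh\frac y2\Big| .$$
It follows that $|2\epsilon\cosh(y/2)B'(y)|\le(M+2)/(M+3)$. By the strip criterion, $\Lambda_1\in\mathcal L$. Also $\Lambda_1'\le2w_0$.

The link $\Lambda_1$ agrees with $\Lambda_0$ at every $p_k$, so it fits. Since $|\Lambda_1-\Lambda_0|\le\epsilon$, its counterfactuals exist and lie in $[\eta/2,1-\eta/2]$ for all large $M$. It is then admissible.

In cell $(1,T)$ we have $a=c=1/2$, $b=\eta$, and $\tau=1-\eta$. Since $B(-L)=0$, the counterfactual $\psi$ under $\Lambda_1$ satisfies
$$\Lambda_1(\tau)-\Lambda_1(\psi)=\epsilon\{B(L)-2B(0)\}.$$
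Concavity of $\tanh$ gives $B(L)\ge\{\rho(1-\tfrac1{4M})\}^{M+2}$, while $|B(0)|\le\tanh^{M+2}(L/4)=o(\rho^M)$. Because $\Lambda_1'$ is uniformly bounded on $[\eta/2,1-\eta/2]$, we obtain $\tau-\psi\ge\rho^M/(CM)$ for large $M$.

Both expressions in (9) are at least $\eta|\tau-\psi|/2$, which proves the lower bound for large $M$. For the remaining $M$, Section A.4 with the arcsine link and small $h,A$ shows that $W_M(\eta)>0$. Decrease $C_1$ accordingly.

**Part (b).** On the disc $\mathcal U=\{|p-1/2|<(1-\eta)/2\}$, we have $\operatorname{Re}D(\gamma,p)\ge\eta/2$. Hence $|\Lambda_\nu|\le1/\eta$ and $\operatorname{Re}w_0>0$ there. Since $\mathcal U$ is convex, $\Lambda_0$ is injective on it. By Koebe's quarter theorem and (3), $\Lambda_0(\mathcal U)$ contains the $\eta/8$-neighborhood of $\Lambda_0([\eta,1-\eta])$.

Let $I$ be the interval of real $z$ such that both $z$ and $z+\alpha_s$ lie in $\Lambda_0([\eta,1-\eta])$. It has length at most $1/\eta$ and contains $\lambda_t$ for all $t\ge r_s$. On its complex $\eta/8$-neighborhood, the function
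$$F(z)=P(z+\alpha_s)-P(z)-P(\lambda_{s-1}+\alpha_s)+P(\lambda_{s-1})$$
is holomorphic and bounded by $4/\eta$. Because $\nu$ fits, $F$ has $n$ distinct zeros in $I$.

Map this neighborhood conformally onto the unit disc by $f$, with $f(\lambda_t)=0$. The Schwarz–Pick lemma gives $|f'|/(1-|f|^2)\le8/\eta$ on $I$. Thus $|f|\le\rho_1:=\tanh(8/\eta^2)$ on $I$. Jensen's inequality yields $|F(\lambda_t)|\le4\rho_1^n/\eta$, and $|F(\lambda_t)|$ is the right side of (8). ∎

### A.6. Proof of Theorem 4

Coverage follows from the definition of $\widehat\Theta$. For the second claim, we may assume that $\varepsilon$ is small, since rates lie in $[0,1]$.

Take $(\mu',\pi')$ in the rectangle and a measure $\nu$ admissible for $\mu'$, with counterfactuals $\psi'$. All entries of $\mu$, $\mu'$, and $\tau$ lie in a fixed compact interval $I\subset(0,1)$ containing $1/2$.

The link $\Lambda_\nu$ makes the block of $\mu'$ additive. By (3), $\Delta(w_\nu)\le C\varepsilon$ on the true block. Lemma 3 then gives $\sup_I|\Lambda_\nu-\Lambda_0|\le C\varepsilon$. Therefore
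$$\Lambda_\nu(\psi'_{s,t})=\Lambda_0(a)+\Lambda_0(c)-\Lambda_0(b)+O(\varepsilon)=\Lambda_\nu(\tau_{s,t})+O(\varepsilon),$$
uniformly over $\mu'$ and $\nu$. Since $w_\nu\ge1$, we have $|\psi'_{s,t}-\tau_{s,t}|\le C\varepsilon$. Each rate is locally Lipschitz in $(\mu,\tau,\pi)$, which completes the proof. ∎
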